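# An Accelerated Primal-Dual Block Method with Optimal Complexity for Composite Cone-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Composite Optimization with Composite Cone-constraints (COCC) in $N$ blocks, Zhu and Zhao (2019) proved an expected error $O(N/t)$ after $t$ block subproblems. We give a deterministic method that solves subproblems of the same form and has error $O(N^2/t^2)+O(e^{-ct/(mN)})$, where $m$ is the dimension of the cone. No strong convexity or error bound is assumed. The method combines acceleration with cutting planes so that their costs add, whereas earlier combinations multiply them. At high accuracy, its number of sweeps over the blocks is optimal among deterministic methods up to an absolute constant. The results concern oracle complexity.

## I. Introduction

Many large convex programs consist of blocks of variables that interact through a smooth cost and some shared constraints. A decomposition method announces a multiplier and lets each block solve a small problem of its own. We ask how many such problems must be solved for COCC:

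$$
\text{(P):}\quad \min_{u\in\mathbf U}\ F(u)=G(u)+J(u)\quad\text{s.t.}\quad \Theta(u)=\Omega(u)+\Phi(u)\in-\mathbf C .
$$

Here $\mathbf C\subsetneq\mathbb R^m$ is a closed convex cone, and $G$ and $\Omega$ are smooth. The terms $J=\sum_iJ_i(u_i)$ and $\Phi=\sum_i\Phi_i(u_i)$ may be nonsmooth. They separate over $\mathbf U=\mathbf U_1\times\dots\times\mathbf U_N\subset\mathbb R^n$.

### A. Related works

Building on the auxiliary problem principle [2], Zhu and Zhao [1] introduced the stochastic coordinate method SPDCL for (P). They showed that its cluster points are almost surely saddle points, and that its expected suboptimality and infeasibility are $O(N/t)$. Accuracy $\varepsilon$ with failure probability $\beta$ then costs $O(N/(\varepsilon\beta))$ block subproblems. Other randomized primal-dual methods [3]–[5] also have order $1/t$ in the merely convex case. For full-vector first-order methods, this order cannot be improved uniformly in $m$ [6].

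The rate $O(1/t^2)$ is available when each iteration solves a subproblem that couples all blocks [7], [8]. The sliding method of Zhang and Lan [7] removes this coupling for smooth constraints, but uses $O(1/\varepsilon)$ proximal steps.

The closest works exploit a small $m$. Xu [9] runs a cutting-plane method on the multipliers and an accelerated method for each cut. For smooth constraints this costs $m/\sqrt\varepsilon$ steps up to logarithmic factors. Gladin et al. [10] use a similar nesting for saddle point problems. Fomin and Gasnikov [11] show that the inner solves need not be accurate, but still run a block of accelerated steps per cut. The opposite nesting, which solves each subproblem of [7] by cutting planes, also gives the product $m/\sqrt\varepsilon$.

### B. Main contributions and outline of this paper

Let $B$ be the smoothness constant, $\tau$ the Lipschitz constant of $\Theta$, $\mu$ a bound on an optimal multiplier, and $R$ a bound on the initial distance to a solution. A *sweep* solves one subproblem per block. We prove that

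$$
O\left(R\sqrt{\frac B\varepsilon}+m\log\Big(2+\frac{BR^2+\mu\tau R}{\varepsilon}\Big)\right) \tag{1}
$$

sweeps suffice for accuracy $\varepsilon$. We also prove a matching lower bound for deterministic methods whenever $\varepsilon\le10^{-4}\mu\tau R/m^3$. To our knowledge, no additive bound of this kind was known for (P).

The bound has a price. The coordination step integrates log-concave densities, as the center-of-gravity method does, and its arithmetic cost is not counted. Remark 2 compares our requirements with those of [1].

We use several classical ideas:

- the accelerated scheme [12], [13] and entropy smoothing [14];
- center-of-gravity cuts [15], [16];
- serious steps, null steps and gap reduction from bundle methods [17], [18];
- primal recovery by convex combination [19], [20];
- resisting oracles [12], [21].

The new step is to cut jointly in the multiplier and in a Gaussian perturbation of the gradient. Cuts and accelerated steps then decrease one potential. The $n$ Gaussian coordinates cost no more than the accelerated steps do.

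Section II collects preliminaries and Section III describes the method. Section IV proves convergence. Section V proves the rate and the lower bounds.

## II. Preliminaries

### A. Notations and assumptions

Norms are Euclidean unless marked otherwise, and $O(\cdot)$ hides only absolute constants from here on. Let $\mathbf C^*$ be the dual cone and $\Pi$ the projection onto it. Put

$$
L(u,p)=F(u)+\langle p,\Theta(u)\rangle,\qquad f(u,p)=G(u)+\langle p,\Omega(u)\rangle,\qquad \mathbf Q=\{p\in\mathbf C^*:\|p\|\le\mu\}.
$$

Gradients are taken in the primal variable. Volumes are taken in the span of $\mathbf C^*$, which has dimension at most $m$.

**Assumption 1.** We are given $u^0\in\mathbb R^n$ and positive numbers $B,\tau,\mu,R$ such that:

1. Each $\mathbf U_i$ is closed and convex, and each $J_i$ is proper, convex and l.s.c.
2. Each $\langle p,\Phi_i\rangle$ is convex on $\mathbf U_i$ for $p\in\mathbf C^*$.
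3. $G$ and $\Omega$ are differentiable on $\mathbb R^n$. For $p\in\mathbf Q$, the function $f(\cdot,p)$ is convex with $B$-Lipschitz gradient.
4. $\Theta$ is $\tau$-Lipschitz on $\mathbf U$.
5. $L$ has a saddle point $(u^*,p^*)$ on $\mathbf U\times\mathbf C^*$ with $\|u^*-u^0\|\le R$ and $\|p^*\|<\mu$.

In the notation of [1], $B$ corresponds to $B_G+\mu\|T\|$. We write

$$
F^*=F(u^*),\qquad \Gamma=BR^2+\mu\tau R,\qquad \mathbf U_R=\{u\in\mathbf U:\|u-u^0\|\le R\},
$$

and we use the convex function $\rho(u)=(\|u-u^0\|/R-4)_+$.

### B. Exact penalty and block decomposition

Define $P(u)=\max_{p\in\mathbf Q}L(u,p)=F(u)+\mu\|\Pi(\Theta(u))\|$. For $u\in\mathbf U$, the inequality $L(u,p^*)\ge F^*$ gives

$$
F(u)-F^*\ge-\|p^*\|\,\|\Pi(\Theta(u))\|,\qquad P(u)-F^*\ge(\mu-\|p^*\|)\|\Pi(\Theta(u))\|\ge0. \tag{2}
$$

A *block call* has input $(i,y,z_i,p,\alpha)$ with $p\in\mathbf C^*$ and $\alpha>0$. It returns

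$$
v_i=\arg\min_{u_i\in\mathbf U_i}\ \langle\nabla_if(y,p),u_i\rangle+J_i(u_i)+\langle p,\Phi_i(u_i)\rangle+\frac\alpha2\|u_i-z_i\|^2, \tag{3}
$$

together with $J_i(v_i)$, $\Phi_i(v_i)$, $G(y)$, $\Omega(y)$, $\nabla_iG(y)$ and $\nabla_i\Omega(y)$. Problem (3) has the form of the SPDCL subproblem with Euclidean core function. A *sweep* at $(y,z,p,\alpha)$ calls every block once. The problem data, including $\mathbf U$, are accessed only through block calls.

### C. The properties of log-concave and Gaussian measures

Let $\gamma>0$. Let $\pi$ be the product of the uniform distribution on a convex body and a nondegenerate Gaussian distribution. For a function $g$ that is a minimum of finitely many affine functions, define the *soft maximum*

$$
\mathcal S[g]=\gamma\log\int e^{g(\omega)/\gamma}\,d\pi(\omega).
$$

It is monotone in $g$, and $\mathcal S[0]=0$. Let $\mathbb E_g$ denote expectation under the probability measure proportional to $e^{g/\gamma}\pi$.

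**Lemma 1.** Let $g,g'$ be two such functions.

(i) $\mathcal S[g']\ge\mathcal S[g]+\mathbb E_g(g'-g)$. Moreover, $\mathbb E_g(g'-g)$ is the derivative of $s\mapsto\mathcal S[g+s(g'-g)]$ at $s=0$.

(ii) If $g'$ is affine and $\mathbb E_g(g'-g)\le-\gamma$, then $\mathcal S[\min\{g,g'\}]\le\mathcal S[g]-\gamma/3$.

*Proof.* (i) Apply Jensen's inequality to $\mathcal S[g']-\mathcal S[g]=\gamma\log\mathbb E_ge^{(g'-g)/\gamma}$. The derivative is obtained by differentiating under the integral.

(ii) We use the log-concave form of Grünbaum's theorem [22]: a halfspace containing the centroid of a log-concave density carries at least the fraction $1/e$ of its mass.

The measure $e^{s/\gamma}\,ds\,d\pi(\omega)$ on $\{s\le g(\omega)\}$ is log-concave. Its mass is $\gamma e^{\mathcal S[g]/\gamma}$, and its centroid is $(\mathbb E_g\omega,\ \mathbb E_gg-\gamma)$. This centroid lies in $\{s\ge g'(\omega)\}$. Replacing $g$ by $\min\{g,g'\}$ removes that halfspace, so the mass is multiplied by at most $1-1/e<e^{-1/3}$. ∎

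**Lemma 2.** Let $\zeta\sim\mathcal N(0,\sigma^2I)$. For finitely many vectors $b_i$ and numbers $t_i>0$,

$$
-\log\mathbb P\big(|\langle\zeta,b_i\rangle|\le t_i\ \text{for all } i\big)\le\sum_i\log\Big(1+\frac{2\sigma^2\|b_i\|^2}{t_i^2}\Big).
$$

*Proof.* Šidák's inequality [23] states that this probability is at least the product of the individual probabilities. For a standard normal $X$, we have $\mathbb P(|X|\le t)\ge1-e^{-t^2/2}\ge(1+2/t^2)^{-1}$. ∎

## III. Accelerated primal-dual block method

The method works in stages. A stage receives an anchor $a\in\mathbf U$, an upper bound $\overline F$, a gap $\Delta>0$, and a compact convex set $\mathbf D\subset\mathbf Q$ of positive volume. Its parameters are

$$
\nu=\big\lceil R\sqrt{B/\Delta}\big\rceil,\qquad\theta=\frac1\nu,\qquad\gamma=\frac{10^{-4}}{\nu+m}. \tag{4}
$$

**Inside a stage we measure $u$ in units of $R$ and divide $G,J,\Omega,\Phi,\overline F$ by $\Delta$.** Thus $R=\Delta=1$, and $\nabla f(\cdot,p)$ is $\nu^2$-Lipschitz. The output is converted back to the original units.

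Split the Lagrangian at the anchor:

$$
r(u,p)=f(u,p)-f(a,p)-\langle\nabla f(a,p),u-a\rangle,\qquad h(u,p)=L(u,p)-r(u,p).
$$

Both parts are affine in $p$. For $p\in\mathbf Q$ both are convex in $u$, and $r(u,p)\le\frac{\nu^2}2\|u-a\|^2$.

Let $\omega=(p,\xi)$, and let $\pi$ be the product of the uniform distribution on $\mathbf D$ and $\mathcal N(0,\gamma\nu^2I_n)$. Define two functions that are affine in $\omega$:

$$
\varphi(x,\omega)=r(x,p)-\langle\xi,x\rangle,
$$

$$
\varphi_y(w,\omega)=\varphi(y,\omega)+\langle\nabla\varphi(y,\omega),w-y\rangle+\frac{\nu^2}2\|w-y\|^2.
$$

---

**Stage$(a,\overline F,\Delta,\mathbf D)$**

Initialize $x=a$, $z=u^0$ and $H(p,\xi)=\overline F+\langle\xi,a\rangle$. Repeat:

1. Set $y=(1-\theta)x+\theta z$. Minimize $\mathcal S[g+H]$ over the functions
$$g=(1-s)\varphi(x,\cdot)+s\varphi_y(w,\cdot),\qquad s\in[0,1],\ w\in\mathbb R^n.$$
Let $(s,w)$ and $g$ be optimal, let $W$ be the minimum, and put $x^+=(1-s)x+sw$.
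2. If $W\le\overline F-\frac12$, take the *primal exit* described below.
3. Compute $c=(p,\xi)=\mathbb E_{g+H}\,\omega$. Obtain $v$ from a sweep at $(y,z,p,4\nu)$, and set
$$\chi(p',\xi')=h(v,p')+\langle\xi',v\rangle+\nu\|v-z\|^2.$$
4. If $\chi(c)\le\mathbb E_{g+H}H-\gamma$, make a *null step*: $H\leftarrow\min\{H,\chi\}$. Otherwise make a *serious step*: $(x,z)\leftarrow(x^+,v)$.
5. After $10\nu$ serious steps, take the *dual exit*: return the average $\bar p$ of the multipliers used in the serious steps.

---

At a primal exit, let $v_1,\dots,v_M$ be the points found in the null steps, and put $v_0=a$. Define $h_0(p)=\overline F$ and $h_l(p)=h(v_l,p)+\rho(v_l)$ for $l\ge1$. For every probability vector $\lambda=(\lambda_0,\dots,\lambda_M)$, put $w_\lambda=\sum_l\lambda_lv_l$. The stage returns the family of pairs $(u_\lambda,\ell_\lambda)$, where

$$
u_\lambda=\frac{a+w_\lambda}2,\qquad
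\ell_\lambda(p)=\frac12\Big[\overline F+r(x^+,p)+\sum_l\lambda_lh_l(p)+\frac{\nu^2}2\|w_\lambda-x^+\|^2\Big]. \tag{5}
$$

The outer loop works in the original units. It keeps a lower bound $\underline F_j$ and a compact family $\mathcal A_j$ of pairs $(u,\ell)$, with $u\in\mathbf U$ and $\ell$ affine.

---

**Accelerated Primal-Dual Block method (APDB)**

Obtain $v$ from a sweep at $(u^0,u^0,0,\alpha_0)$, where $\alpha_0=2B+2\mu\tau/R$. Set $\mathcal A_0=\{(v,L(v,\cdot))\}$, $\bar p_0=0$ and

$$\underline F_0=G(u^0)+\langle\nabla G(u^0),v-u^0\rangle+J(v)+\tfrac{\alpha_0}2(\|v-u^0\|^2-R^2).$$

For $j=0,1,\dots$:

1. Put $\psi_j(p)=\min_{(u,\ell)\in\mathcal A_j}\ell(p)$, $\ \overline F_j=\max_{\mathbf Q}\psi_j$ and $\Delta_j=\overline F_j-\underline F_j$.
2. Choose $(\bar u_j,\ell)\in\operatorname{conv}\mathcal A_j$ with $\max_{\mathbf Q}\ell=\overline F_j$. Output $(\bar u_j,\bar p_j)$. If $\Delta_j=0$, stop and keep this output for all later $j$.
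3. Put $\mathbf D_j=\{p\in\mathbf Q:\psi_j(p)\ge\underline F_j-\Delta_j\}$ and run Stage$(\bar u_j,\overline F_j,\Delta_j,\mathbf D_j)$.
4. After a dual exit, set $\bar p_{j+1}=\bar p$ and $\underline F_{j+1}=\overline F_j-\frac45\Delta_j$. After a primal exit, add the pairs (5) to $\mathcal A_j$ to form $\mathcal A_{j+1}$. Carry over the other data unchanged.

---

The pair in step 2 exists by the minimax theorem on the compact convex sets $\operatorname{conv}\mathcal A_j$ and $\mathbf Q$.

## IV. Convergence analysis

The analysis rests on the following lemma, which is stated in the original units and proved in the Appendix.

**Lemma 3 (Estimates for one stage).** Let Assumption 1 hold, and suppose that $P(a)+\Delta\rho(a)\le\overline F\le F^*+\Delta$.

(i) The stage is well defined and ends within $3/\gamma$ sweeps.

(ii) At a dual exit, $L(u,\bar p)\ge\overline F-\frac45\Delta$ for all $u\in\mathbf U_R$.

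(iii) At a primal exit, $L(u_\lambda,p)+\Delta\rho(u_\lambda)\le\ell_\lambda(p)$ for all $\lambda$ and all $p\in\mathbf Q$.

(iv) At a primal exit,
$$\operatorname{vol}\{p\in\mathbf D:\min_\lambda\ell_\lambda(p)\ge\overline F-\Delta/8\}\le e^{-1/(8\gamma)}\operatorname{vol}\mathbf D.$$

Let $\gamma_j$ denote the parameter (4) of stage $j$.

**Lemma 4 (Global estimates).** Under Assumption 1:

(i) $0\le\Delta_{j+1}\le\Delta_j\le3\Gamma$ and $\|\bar u_j-u^0\|\le5R$. Moreover,
$$P(\bar u_j)\le\overline F_j,\qquad L(u,\bar p_j)\ge\underline F_j\quad(u\in\mathbf U_R). \tag{6}$$

(ii) While $\Delta_j>0$, the sets $\mathbf D_j$ decrease, and $\operatorname{vol}\mathbf D_j\ge(\Delta_j/(18\Gamma))^m\operatorname{vol}\mathbf D_0>0$.

(iii) Every stage satisfies at least one of
$$\Delta_{j+1}\le\tfrac{15}{16}\Delta_j\quad\text{(gap stage)},\qquad \operatorname{vol}\mathbf D_{j+1}\le e^{-1/(10\gamma_j)}\operatorname{vol}\mathbf D_j\quad\text{(volume stage)}.$$

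*Proof.* We prove (i) and (ii) by induction, together with the invariant

$$
L(u,p)+\Delta_j\rho(u)\le\ell(p)\qquad\text{for }(u,\ell)\in\mathcal A_j,\ p\in\mathbf Q. \tag{7}
$$

*Initialization.* Convexity of $G$ and the definition of $v=\bar u_0$ give $F\ge\underline F_0$ on $\mathbf U_R$. Hence $\underline F_0\le F^*\le P(v)=\overline F_0$. Put $d=\|v-u^0\|$. Smoothness of $G$ and $\|\Pi(\Theta(v))\|\le\tau\|v-u^*\|\le\tau(d+R)$ give

$$
0\le\Delta_0\le B(R^2-d^2/2)+\mu\tau(2R+d-d^2/R).
$$

Therefore $d\le2R$ and $\Delta_0\le3\Gamma$. Since $\rho(v)=0$, (7) holds for $j=0$. If $\Delta_0>0$, then $\mathbf D_0$ contains a neighbourhood in $\mathbf Q$ of a maximizer of $\psi_0$, so it has positive volume.

*Induction.* Suppose that (7) and the second part of (6) hold at index $j$, with $0\le\Delta_j\le3\Gamma$. Then $\underline F_j\le L(u^*,\bar p_j)\le F^*$. By convexity, (7) extends to $\operatorname{conv}\mathcal A_j$, so

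$$
P(\bar u_j)+\Delta_j\rho(\bar u_j)\le\overline F_j\le F^*+\Delta_j .
$$

If $\Delta_j>0$, (2) gives $\rho(\bar u_j)\le1$, that is, $\|\bar u_j-u^0\|\le5R$.

For $p'\in\mathbf D_0$ we have $\langle p'-p^*,\Theta(\bar u_0)\rangle=\psi_0(p')-\psi_0(p^*)\ge-2\Delta_0$. Also $\|u-\bar u_0\|\le R(6+\rho(u))$. Thus, for $u\in\mathbf U$,

$$
\langle p'-p^*,\Theta(u)\rangle\ge-2\Delta_0-2\mu\tau R(6+\rho(u))\ge-18\Gamma(1+\rho(u)).
$$

Let $\delta=\Delta_j/(18\Gamma)$ and $p=p^*+\delta(p'-p^*)\in\mathbf Q$. By (7) and $L(u,p^*)\ge F^*$, every pair in $\mathcal A_j$ has $\ell(p)\ge F^*-\Delta_j$. Hence $\mathbf D_j\supset p^*+\delta(\mathbf D_0-p^*)$, which gives the volume bound.

Lemma 3 now applies to stage $j$. Its parts (ii) and (iii) give the second part of (6) at index $j+1$, and they give (7) for $\mathcal A_{j+1}$ with the weight $\Delta_j$. Consequently

$$\underline F_{j+1}\le F^*\le P(\bar u_{j+1})+\Delta_j\rho(\bar u_{j+1})\le\overline F_{j+1}.$$

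So $\Delta_{j+1}\ge0$, and $\rho(\bar u_{j+1})=0$ if $\Delta_{j+1}=0$. Since $\psi_{j+1}\le\psi_j$ and $\underline F_{j+1}\ge\underline F_j$, we have $\Delta_{j+1}\le\Delta_j$ and $\mathbf D_{j+1}\subset\mathbf D_j$. This completes the induction.

(iii) A dual exit gives a gap stage. So does a primal exit with $\overline F_{j+1}\le\overline F_j-\Delta_j/16$. In the remaining case, some $p^\circ\in\mathbf Q$ has $\psi_{j+1}(p^\circ)>\overline F_j-\Delta_j/16$.

For $p\in\mathbf D_{j+1}$ we have $\psi_{j+1}(p)\ge\overline F_j-2\Delta_j$. By concavity, $\psi_{j+1}\ge\overline F_j-\Delta_j/8$ at the point $(31p^\circ+p)/32$. This point therefore lies in the set of Lemma 3(iv), and

$$
\operatorname{vol}\mathbf D_{j+1}\le32^me^{-1/(8\gamma_j)}\operatorname{vol}\mathbf D_j\le e^{-1/(10\gamma_j)}\operatorname{vol}\mathbf D_j .
$$

The last inequality uses $1/\gamma_j\ge10^4m$. ∎

**Theorem 1 (Convergence).** Under Assumption 1, the sequence $(\bar u_j,\bar p_j)$ is bounded and $\Delta_j\to0$. If $\|u^*-u^0\|<R$, every cluster point is a saddle point of $L$.

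*Proof.* Boundedness follows from Lemma 4(i) and $\bar p_j\in\mathbf Q$. If $\inf_j\Delta_j>0$, Lemma 4 allows only finitely many stages of either type, which is impossible.

Let $(\bar u,\bar p)$ be a cluster point. By (6) and lower semicontinuity, $P(\bar u)\le F^*$, so $\bar u$ solves (P) by (2). Also $L(u,\bar p)\ge F^*\ge L(u^*,\bar p)$ on $\mathbf U_R$. Thus $u^*$ is a local, and hence global, minimizer of $L(\cdot,\bar p)$ on $\mathbf U$, with value $F^*$. So $\bar p$ is dual optimal. ∎

## V. Convergence rate analysis

**Theorem 2 (Complexity, feasibility and suboptimality).** Let Assumption 1 hold.

(i) For every $\varepsilon>0$, APDB reaches $\Delta_j\le\varepsilon$ within the number of sweeps given in (1).

Moreover, let $(\bar u,\bar p)$ be the latest output after $t\ge N$ block calls. There is an absolute constant $C$ such that, with

$$
\varepsilon_t=C\left[\frac{BR^2N^2}{t^2}+\Gamma\exp\Big(-\frac t{CmN}\Big)\right],
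$$

the following hold.

(ii) Bifunction values: $L(\bar u,p)-L(u,\bar p)\le\varepsilon_t$ for all $u\in\mathbf U_R$ and $p\in\mathbf Q$.

(iii) Feasibility: $\|\Pi(\Theta(\bar u))\|\le\varepsilon_t/(\mu-\|p^*\|)$.

(iv) Primal suboptimality: $-\|p^*\|\varepsilon_t/(\mu-\|p^*\|)\le F(\bar u)-F^*\le\varepsilon_t$.

(v) Dual suboptimality: $\min_{u\in\mathbf U_R}L(u,\bar p)\ge F^*-\varepsilon_t$.

*Proof.* (i) Let $j_\varepsilon$ be the first index with $\Delta_j\le\varepsilon$. If $j_\varepsilon=0$, one sweep suffices. Otherwise, stage $j<j_\varepsilon$ costs at most $3/\gamma_j=O(R\sqrt{B/\Delta_j}+m)$ sweeps.

Along the gap stages, the numbers $\Delta_j$ lie in $(\varepsilon,3\Gamma]$ and decrease geometrically. These stages cost $O(R\sqrt{B/\varepsilon}+m\log(2+\Gamma/\varepsilon))$ sweeps in total.

For the volume stages with $j\le j_\varepsilon-2$, Lemma 4 gives

$$
\sum_j\frac1{10\gamma_j}\le\log\frac{\operatorname{vol}\mathbf D_0}{\operatorname{vol}\mathbf D_{j_\varepsilon-1}}\le m\log\frac{18\Gamma}\varepsilon .
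$$

The last stage costs $O(R\sqrt{B/\varepsilon}+m)$. This proves (i).

(ii)–(v) Let $C_1$ be the constant in (1), and put $k=\lfloor t/N\rfloor\ge t/(2N)$. If $k\ge4C_1m$, the bound (1) is at most $k$ for

$$\varepsilon=\max\{4C_1^2BR^2/k^2,\ 2\Gamma e^{-k/(2C_1m)}\}.$$

For smaller $k$, use $\Delta_j\le3\Gamma$. In both cases the latest output has $\Delta_j\le\varepsilon_t$ for a suitable $C$. Now (6) gives (ii) and (v). Taking $u=u^*$ in (ii) gives $P(\bar u)-F^*\le\varepsilon_t$, and (2) gives (iii) and (iv). ∎

We next show that both terms in (1) are needed. A method's output $\hat u$ has error $P(\hat u)-F^*$, which we take to be $+\infty$ if $\hat u\notin\mathbf U$.

**Theorem 3 (Lower bounds).** Fix $N,m,B,\tau,\mu,R$, an integer $K\ge1$, and a deterministic method. In sufficiently large dimension there are instances satisfying Assumption 1, with $\|p^*\|\le\mu/2$, such that:

(i) after at most $NK/2$ block calls, the error is at least $BR^2/(16(K+1)^2)$;

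(ii) after at most $mK$ calls to block 1, the error is at least $\mu\tau R/(64^Km^{3/2})$.

*Proof.* Take $u^0=0$.

(i) Let $\mathbf U=\mathbb R^n$ and $J=\Omega=\Phi=0$. In block $i$ we choose orthonormal vectors $e_{i,1},\dots,e_{i,K+1}$. Put $x_{i,l}=\langle e_{i,l},u_i\rangle$, let $x_{i,0}$ be the constant $R/\sqrt{N(K+1)}$, and define

$$
G(u)=\frac B8\sum_{i=1}^N\sum_{l=0}^K(x_{i,l+1}-x_{i,l})^2 .
$$

This function has $B$-Lipschitz gradient and attains its minimum $0$ at a point of norm $R$.

At the $l$-th call to block $i$, for $l\le K+1$, fix $e_{i,l}$ orthogonal to the $i$-th blocks of all points submitted so far. Each answer then depends only on vectors already fixed. At the end, choose the remaining vectors orthogonal to all submitted points and to the output.

At least $N/2$ blocks receive at most $K$ calls. For each of them the output has $x_{i,K+1}=0$. By Cauchy–Schwarz, such a block contributes at least $BR^2/(8N(K+1)^2)$ to $G$.

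(ii) Let $G=\Omega=0$ and $\mathbf C=\{0\}$, and make all blocks except the first trivial. We may assume that exactly $T=mK$ calls are made to block 1, with multipliers $p^1,\dots,p^T$.

*Step 1: affine functions.* We choose affine functions $\ell_1,\dots,\ell_{T+1}$ on $\mathbb R^m$, with $\ell_k$ chosen at call $k$, such that

$$
\ell_k(p^k)\le\ell_l(p^k)\qquad\text{for all }l>k. \tag{8}
$$

Divide the calls into epochs $s=0,\dots,K-1$ of length $m$. Put $c_0=0$, $b_0=0$ and

$$
\sigma_s=\frac{\tau R}{2T}8^{-s},\qquad d_s=\frac{\mu}{2\sqrt m}4^{-s},\qquad b_{s+1}=b_s+\tfrac32\sigma_{s+1}d_s .
$$

At call $k$ of epoch $s$, select the coordinate $i$ that maximizes $|p^k_i-c_{s,i}|$ among those not yet selected in this epoch. Let $\varsigma_i\in\{\pm1\}$ be the sign of $p^k_i-c_{s,i}$. Let $\ell_k$ be a function that is smallest at $p^k$ among the $2m+1$ candidates

$$
b_s-\sigma_s\varsigma_i(p_i-c_{s,i}),\qquad b_s+\sigma_s\big(d_s\pm(p_{i'}-c_{s,i'})\big)\quad(1\le i'\le m).
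$$

At the end of the epoch, put $c_{s+1}=c_s-d_s\varsigma/2$. Finally, let $\ell_{T+1}\equiv b_K$.

Within an epoch, (8) follows from the choice of $i$. To compare epochs, put $Z_s(p)=b_s-\sigma_s\|p-c_s\|_\infty$. Every candidate of epoch $s$ is at least $Z_s$, and $\ell_{T+1}\ge Z_K$. The triangle inequality gives

$$
Z_{s+1}(p)\ge b_s-\sigma_s(\|p-c_s\|_\infty-d_s)_+\ge Z_s(p).
$$

At $p=p^k$, the middle expression is at least $\ell_k(p^k)$. This proves (8).

Put $p^*=c_K$, so that $\|p^*\|\le\mu/3$. Since $\|p^*-c_{s+1}\|_\infty\le d_s/6$, every candidate of epoch $s$ is at least $b_s+\sigma_sd_s/3$ at $p^*$. On the other hand, $b_K\le b_s+\sigma_sd_s/5$. Hence

$$
\min_{k\le T}\ell_k(p^*)-b_K\ge\frac{\sigma_{K-1}d_{K-1}}8=\frac{\mu\tau R}{32^KKm^{3/2}}\ge\frac{\mu\tau R}{64^Km^{3/2}}. \tag{9}
$$

*Step 2: the instance.* For orthonormal $e_1,\dots,e_T$, put $w_k=(R/\sqrt T)\sum_{l<k}e_l$ and $\mathbf U_1=\operatorname{conv}\{w_1,\dots,w_{T+1}\}$. Define affine $J$ and $\Phi$ by

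$$
L(u,p)=\ell_1(p)+\frac{\sqrt T}R\sum_{k=1}^T\langle e_k,u\rangle\big(\ell_{k+1}(p)-\ell_k(p)\big).
$$

Then $L(w_k,\cdot)=\ell_k$, and $\Phi$ has Lipschitz constant at most $2\sigma_0T/R=\tau$. By (9), $(w_{T+1},p^*)$ is a saddle point with value $b_K$, and $\|w_{T+1}\|=R$.

At call $k\ge2$, fix $e_{k-1}$ orthogonal to all centers $z$ submitted so far. At the end, fix $e_T$ orthogonal to all centers and to the output.

Consider call $k$, and a convex combination of the vertices. Move all weight from the vertices $w_l$ with $l>k$ to $w_k$. By (8), this does not increase $L(\cdot,p^k)$. It only deletes the components along $e_k,\dots,e_T$, which are orthogonal to $z$, so it does not increase the distance to $z$. The unique solution of (3) therefore lies in $\operatorname{conv}\{w_1,\dots,w_k\}$. It and its values depend only on data already fixed, so all answers are consistent with the final instance.

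If $\hat u\in\mathbf U$, it has zero weight on $w_{T+1}$. Then $P(\hat u)\ge\min_{k\le T}\ell_k(p^*)$, and (9) completes the proof. ∎

**Remark 1 (Optimality).** Put $X=\mu\tau R/\varepsilon$ and $Y=R\sqrt{B/\varepsilon}$, and suppose that $X\ge10^4m^3$. Theorem 3(ii) with $K=\lceil\frac12\log_{64}X\rceil$ shows that order $m\log X$ sweeps are necessary. If $Y\ge10$, Theorem 3(i) shows that order $NY$ block calls, and hence order $Y$ sweeps, are necessary.

Conversely, $m\log(1+Y^2)\le2m\log m+2Y$, so (1) is $O(Y+m\log X)$. In this range, the worst-case number of sweeps of the best deterministic method is therefore, up to absolute constants,

$$
R\sqrt{B/\varepsilon}+m\log(\mu\tau R/\varepsilon).
$$

The number of individual block calls is also optimal whenever the first term dominates. We do not claim that the factor $N$ is necessary in the second term, and we prove no lower bound for randomized methods.

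**Remark 2 (Comparison with SPDCL).** Theorem 2 bounds the bifunction values, infeasibility and primal suboptimality studied in [1], with order $1/t^2$ in place of $1/t$ and with no failure probability. It needs no bound on the subgradients of $J$, and no constraint qualification beyond the existence of a saddle point.

In three respects it asks for more. Convexity and smoothness of $f(\cdot,p)$ are assumed on $\mathbb R^n$ rather than on $\mathbf U$. The radius $R$ is an input. The blocks $\nabla_i\Omega(y)$ are used as matrices, not only through their product with one multiplier. In addition, we assume that the coordination steps are carried out exactly. They make no block calls, but they are far more expensive than the multiplier update of SPDCL.

## Appendix

*Proof of Lemma 3.* We work in the stage units $R=\Delta=1$. The hypothesis and (2) give $F^*\le\overline F$ and $\|a-u^0\|\le5$. Write $V(x)=\mathcal S[\varphi(x,\cdot)+H]$ for the current $H$.

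**(i)** In the variables $s$ and $w'=s(w-y)$, the objective of step 1 is a continuous function plus $\nu^2\|w'\|^2/(2s)$. At $s=0$ we read the last term as $0$ if $w'=0$, and as $+\infty$ otherwise. By Lemma 1(i), the continuous part has an affine lower bound. The objective is thus l.s.c. and coercive, and a minimizer exists.

The choice $s=0$ gives $W\le V(x)$. Smoothness and convexity give $\varphi(x^+,\cdot)\le g$ on $\mathbf D\times\mathbb R^n$. Hence

$$
V(x^+)\le W\le V(x). \tag{10}
$$

Initially $V(a)=\overline F$, and $H$ never increases. So the successive values of $W$ are nonincreasing and at most $\overline F$.

A null step leaves $x$ and $y$ unchanged. By Lemma 1(ii), applied to $g+H$ and $g+\chi$, it lowers $W$ by at least $\gamma/3$. Null steps occur only while $W>\overline F-\frac12$, so their number satisfies

$$
M\le1+\frac3{2\gamma}\le\frac2\gamma. \tag{11}
$$

Each step uses one sweep. Each serious step needs two more to evaluate the smooth data at the new $x$ and $y$. The anchor and the final $x^+$ need one each. The total is at most $M+30\nu+2\le3/\gamma$.

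**(ii)** Consider a serious step. Put

$$\eta=\nabla\varphi(y,c)=\nabla r(y,p)-\xi,\qquad\kappa=W-g(c).$$

Lemma 1(i), with base function $g+H$ and comparison functions $\varphi(x,\cdot)+H$ and $0$, gives

$$
\varphi(x,c)+\kappa\le V(x),\qquad\kappa\le\mathbb E_{g+H}H\le\chi(c)+\gamma. \tag{12}
$$

The last inequality holds because the step is serious.

Let $g'=\varphi_y(y-\eta/\nu^2,\cdot)$. Since $\varphi_y$ is convex in $w$, every convex combination of $g$ and $g'$ dominates a function allowed in step 1. The minimality of $g$ and the derivative formula in Lemma 1(i) give

$$g(c)\le g'(c)=\varphi(y,c)-\frac{\|\eta\|^2}{2\nu^2}.$$

Fix $u\in\mathbf U_R\cap\operatorname{dom}J$. Convexity of $\varphi(\cdot,c)$ gives $\varphi(y,c)\le(1-\theta)\varphi(x,c)+\theta\varphi(u,c)+\theta\langle\eta,z-u\rangle$. Together with (12), this yields

$$
W\le(1-\theta)V(x)+\theta\big[\varphi(u,c)+\chi(c)+\gamma+\langle\eta,z-u\rangle\big]-\frac{\|\eta\|^2}{2\nu^2}. \tag{13}
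$$

By (3), $v$ minimizes the $4\nu$-strongly convex function $h(\cdot,p)+\langle\eta+\xi,\cdot\rangle+2\nu\|\cdot-z\|^2$ on $\mathbf U$. Therefore

$$
\begin{aligned}
\varphi(u,c)+\chi(c)&=L(u,p)+h(v,p)-h(u,p)+\langle\xi,v-u\rangle+\nu\|v-z\|^2\\
&\le L(u,p)+\langle\eta,u-v\rangle+2\nu\big(\|u-z\|^2-\|u-v\|^2\big)-\nu\|v-z\|^2 .
\end{aligned}
$$

Insert this in (13), and use $\theta\langle\eta,z-v\rangle\le\|\eta\|^2/(2\nu^2)+\frac12\|v-z\|^2$.

Number the serious steps $k=0,1,\dots$. Step $k$ uses the multiplier $p^k$, moves $z^k$ to $z^{k+1}$, and has value $W_{k+1}$. Put $W_0=\overline F$. By (10) and the monotonicity of $H$, we have $V(x)\le W_k$ at step $k$. Thus

$$
W_{k+1}\le(1-\theta)W_k+\theta\big(L(u,p^k)+\gamma\big)+2\|u-z^k\|^2-2\|u-z^{k+1}\|^2-\tfrac12\|z^{k+1}-z^k\|^2 .
$$

All $W_k$ exceed $\overline F-\frac12$, and $\|u-z^0\|\le1$. Summing over the first $K$ serious steps gives

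$$
\theta\sum_{k<K}\big(\overline F-\tfrac12-\gamma-L(u,p^k)\big)+2\|u-z^K\|^2+\tfrac12\sum_{k<K}\|z^{k+1}-z^k\|^2\le\tfrac52. \tag{14}
$$

At a dual exit $\theta K=10$, so $L(u,\bar p)\ge\overline F-\frac34-\gamma\ge\overline F-\frac45$.

**(iii)** From now on, write $x$ for the final $x^+$. Fix $p\in\mathbf Q$. Since $h(a,p)=L(a,p)$, we have $h(v_l,p)+\rho(v_l)\le h_l(p)$ for every $l\ge0$. By convexity,

$$
h(u_\lambda,p)+\rho(u_\lambda)\le\tfrac12\overline F+\tfrac12\sum_l\lambda_lh_l(p).
$$

The point $u_\lambda$ is also the midpoint of $x$ and $a+w_\lambda-x$. Hence

$$
r(u_\lambda,p)\le\tfrac12r(x,p)+\tfrac{\nu^2}4\|w_\lambda-x\|^2 .
$$

Adding the two inequalities proves (iii).

**(iv)** *Step 1: the path of the centers.* Take $u=u^*$ in (14). We have $L(u^*,p^k)\le F^*\le\overline F$, $\theta K\le10$ and $\gamma\le1/20$, so the last two terms on the left sum to at most $8$. Thus all centers of the stage satisfy

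$$
\|z^k-u^0\|\le3,\qquad\sum_k\|z^{k+1}-z^k\|^2\le16. \tag{15}
$$

For $l\ge1$, let $z_l$ be the center at the null step that produced $v_l$, and put $d_l=\|v_l-z_l\|$. Then $\rho(v_l)\le(d_l-1)_+\le d_l^2/4$. With $d_0=0$, it follows that

$$
H(p,\xi)\ge\min_{l\ge0}\big\{h_l(p)+\langle\xi,v_l\rangle+\tfrac34\nu d_l^2\big\}. \tag{16}
$$

*Step 2: a set of small perturbations.* Let $\mathbf Z$ be the symmetric set of all $\zeta\in\mathbb R^n$ satisfying

- (a) $|\langle\zeta,a-u^0\rangle|\le\frac1{48}$;
- (b) $|\langle\zeta,z^{(i+1)2^s}-z^{i2^s}\rangle|\le\frac{2^{-s}}{48}$ for all integers $i,s\ge0$ for which both centers exist;
- (c) $|\langle\zeta,v_l-z_l\rangle|\le\frac1{48}+\frac\nu4d_l^2$ for $1\le l\le M$.

By the binary expansion of $k$, each $z^k-u^0$ is a sum of increments from (b), at most one for each $s$. Hence

$$
\langle\zeta,v_l-u^0\rangle\ge-\tfrac1{16}-\tfrac\nu4d_l^2\qquad(\zeta\in\mathbf Z,\ l\ge0). \tag{17}
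$$

Let $\mathcal N$ denote the measure $\mathcal N(0,\gamma\nu^2I)$. We bound $\mathcal N(\mathbf Z)$ with Lemma 2, following the usual chaining argument for small-ball probabilities [24]. Note that $2\cdot48^2\gamma\nu\le\frac12$.

Condition (a) contributes at most $\log(1+25\nu/2)\le3\nu$.

At level $s$ in (b) there are at most $10\nu2^{-s}$ increments. By (15) and Cauchy–Schwarz, their squared norms sum to at most $16\cdot2^s$. An increment $b$ contributes at most $\log(1+\frac\nu24^s\|b\|^2)$. The logarithm is concave, and $k\log(1+A/k)$ increases in $k$ for $A>0$. So (b) contributes at most

$$
\sum_{s\ge0}10\nu2^{-s}\log(1+16^s)\le10\nu\log2\sum_{s\ge0}2^{-s}(1+4s)\le70\nu .
$$

In (c), the squared tolerance is at least $\nu d_l^2/48$. Each condition contributes at most $96\gamma\nu$, so by (11) their total is at most $192\nu$. Altogether,

$$
\mathcal N(\mathbf Z)\ge e^{-265\nu}\ge e^{-1/(16\gamma)}. \tag{18}
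$$

*Step 3: integration over $\xi$.* Fix $p\in\mathbf D$ and put

$$
\Psi(p)=2\min_\lambda\ell_\lambda(p)-\overline F=\min_\lambda\Big\{r(x,p)+\sum_l\lambda_lh_l(p)+\frac{\nu^2}2\|w_\lambda-x\|^2\Big\}.
$$

For a minimizing $\lambda$, set $\hat\xi=\nu^2(w_\lambda-x)$. The optimality condition on the simplex gives, for every $l$,

$$
r(x,p)+h_l(p)+\langle\hat\xi,v_l-x\rangle\ge\Psi(p)+\frac{\|\hat\xi\|^2}{2\nu^2}.
$$

Combine this with (16) and (17). For $\zeta\in\mathbf Z$ and $\omega=(p,\hat\xi+\zeta)$, we obtain

$$
\varphi(x,\omega)+H(\omega)\ge\Psi(p)+\frac{\|\hat\xi\|^2}{2\nu^2}+\langle\zeta,u^0-x\rangle-\frac1{16}.
$$

The Gaussian density at $\hat\xi+\zeta$ equals the density at $\zeta$ times $\exp\big(-(\frac12\|\hat\xi\|^2+\langle\hat\xi,\zeta\rangle)/(\gamma\nu^2)\big)$. The terms in $\|\hat\xi\|^2$ cancel, and so

$$
\int e^{(\varphi(x,\omega)+H(\omega))/\gamma}\,d\mathcal N(\xi)\ge e^{(\Psi(p)-1/16)/\gamma}\int_{\mathbf Z}e^{\langle\zeta,\,u^0-x-\hat\xi/\nu^2\rangle/\gamma}\,d\mathcal N(\zeta)\ge e^{(\Psi(p)-1/8)/\gamma}.
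$$

In the last step, the integral is at least $\mathcal N(\mathbf Z)$ because $\mathbf Z$ is symmetric, and then (18) applies.

*Step 4: integration over $p$.* By (10) and the exit test, $V(x)\le\overline F-\frac12$. Averaging the last inequality over $\mathbf D$ gives

$$
\frac1{\operatorname{vol}\mathbf D}\int_{\mathbf D}e^{\Psi(p)/\gamma}\,dp\le e^{(\overline F-3/8)/\gamma}.
$$

By Markov's inequality, the set $\{p\in\mathbf D:\Psi(p)\ge\overline F-\frac14\}$ has volume at most $e^{-1/(8\gamma)}\operatorname{vol}\mathbf D$. This is the set in (iv). ∎
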